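# Strategizing against Per-Context Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated Bayesian game, a learner can hold a strategic optimizer to within $O(\sqrt T)$ of the Stackelberg benchmark by coordinating the play of its types. We ask what is possible when each type sees only its own rewards. For a fixed number of learner actions we obtain three answers. (a) Over games of size $\mathrm{polylog}\,T$, the optimizer's worst-case gain against the best such learner is $T/(\log T)^{1+o(1)}$. (b) The optimal linear swap regret of such a learner is $T/(\log T)^{2+o(1)}$, already with two types and two actions. (c) If each type sees the rewards of some of the others, a polynomial rate is possible exactly when the types can be ordered so that each sees all of its predecessors.

## 1 Introduction

Do the types of a Bayesian player need to talk to each other? For external regret they do not. Each type can run its own algorithm on its own rewards, and the player as a whole has regret $O(\sqrt T)$. This matters because the types are often different people, such as buyers drawn from a population, and no one sees all of their rewards.

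Mansour, Mohri, Schneider and Sivan (2022) studied a more demanding goal. The learner should prevent a strategic opponent, the optimizer, from earning more than the Stackelberg value. They achieved this with an algorithm that pools the rewards of all types. They also examined a learner that runs a separate low-swap-regret algorithm in each context, and showed that it can be manipulated for some choice of that algorithm. Their example leaves open how well the best choice does.

**Questions.** Call a learner *per-context* if the play of each type depends only on that type's past rewards. The types may use different algorithms and may agree on them in advance. How much can an optimizer gain against the best per-context learner? If the gain is large, which types must share their rewards to remove it?

### 1.1 Our Results

We first determine the worst-case gain up to factors of $\log\log T$. Take a game with $M$ actions for the optimizer, $N$ for the learner, and any number of types. Some per-context learner limits the gain to
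$$O_N\big(T\log^{N+1}(M\log T)/\log T\big),$$
whatever the payoffs (Theorem 4). Conversely, with $N=2$, $O(\log T)$ types and $M=O(\log^8T)$, every per-context learner concedes
$$\Omega\big(T/(\log T\sqrt{\log\log T})\big)$$
(Theorem 2). In games of this size, a learner that observes the optimizer's actions concedes only $\tilde O(\sqrt T)$ (Arunachaleswaran et al., 2025).

An exponential slowdown occurs even in the smallest games. With two types and two actions, every per-context learner has linear swap regret $\Omega(T/\log^2T)$, and it concedes a gain of that order in one of six fixed games. The same bounds hold, in one of finitely many games, whenever there is a cycle of types each of which cannot see the next. Without such a cycle, a learner with $C$ types can achieve $O(T^{1-1/(2C)})$ (Theorem 6).

Finally, the exponent 2 is correct for linear swap regret. There is a single algorithm which, run separately in every context, has linear swap regret $O_N(T(\log\log T)^5/\log^2T)$ for any number of types (Theorem 7). Per round, this is essentially the square of the rate of known multi-scale algorithms.

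### 1.2 Related Work

The closest earlier result is due to Peng and Rubinstein (2024b). Their multi-scale algorithm for Bayesian games can be run per context, and it has polytope swap regret $O_N(T\log\log T/\log T)$. Sublinear gain in each fixed game therefore follows from their work, with a constant that depends on the payoffs. We know of no earlier result that excludes a $\sqrt T$ rate for per-context learners. Appendix A gives further comparisons and credits the ideas we borrow.

## 2 Model and preliminaries

**Notation.** Inner products of sequences are averaged over time: for sequences of length $n$, $\langle a,b\rangle=\frac1n\sum_t a_t\cdot b_t$. The all-ones sequence is $\mathbf 1$. We assume that $T$ is large, and put $L=\lceil\log_2T\rceil$ and $\delta=1/(2L)$. The longer proofs are in Appendix B.

### 2.1 Games and equilibria

In a Bayesian game $G$, the learner has type $c\in[C]$ with probability $p_c$. The optimizer has actions $i\in[M]$ and the learner has actions $j\in[N]$. Their payoffs $u_O(i,j,c)$ and $u_L(i,j,c)$ lie in $[-1,1]$. In round $t$ the optimizer picks $\alpha^t\in\Delta([M])$, the learner picks $\beta^t\in\mathcal P=\Delta([N])^C$, and both receive their expected payoffs.

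The Stackelberg value $\mathsf{Val}(G)$ is the maximum of $u_O(\alpha,\beta)$ over $\alpha$ and best responses $\beta$ to $\alpha$. The optimizer's *gain* against a learner is
$$\sup_{\alpha^1,\dots,\alpha^T}\ \sum_t u_O(\alpha^t,\beta^t)-T\,\mathsf{Val}(G).$$

Our lower bounds use two actions, labelled $\pm1$. They extend to larger $N$ by duplicating an action. We identify a mixed action with its mean $x\in[-1,1]$, and write rewards as $rx$ with $r\in[-1,1]$.

### 2.2 Learning algorithms and swap regret

The reward vector of type $c$ is $r_c^t=u_L(\alpha^t,\cdot,c)$. A learner knows $T$, $p$ and $u_L$, but not $u_O$.

Its information is described by a *blindness graph*, a loopless directed graph on $[C]$. The action $\beta^t(c)$ must be a measurable function of the past rewards of those types $c'$ for which $c\to c'$ is not an arc. A per-context learner is one whose graph has all arcs. Our lower bounds also allow shared randomness: the optimizer will fix its play in advance, so random actions can be replaced by their expectations.

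We use two regret notions of Mansour et al. (2022).

- *Linear swap regret* is the most the learner could gain by applying one affine map $\mathcal P\to\mathcal P$ to every $\beta^t$.
- For *polytope swap regret*, write each $\beta^t$ as a mixture of pure strategies in $[N]^C$, and take the most the learner could gain by applying one map $[N]^C\to[N]^C$ to these pure strategies. Then minimize over the choice of mixtures.

An algorithm for a horizon $n\le\sqrt T$ can be *batched* to horizon $T$. Hold each action for $\lfloor T/n\rfloor$ rounds and report the average rewards. The leftover rounds change per-round bounds by $O(T^{-1/2})$.

## 3 The optimal gain against per-context learners

### 3.1 A lower bound

A learner can profit from a random reward sequence only through the part that its past predicts. The next lemma gives a sequence $g$ and a companion $h$ whose predictable part is exactly $\delta$ times that of $g$. Any learner that earns reward on $g$ therefore also correlates with $h$, without ever seeing it.

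**Lemma 1.** *There are centered, jointly Gaussian $g,h\in\mathbb R^T$ with the following properties.*

1. *For each $t$, the variables $g_t,h_t$ are independent standard normals. Also $\mathbb E|\langle g,\mathbf 1\rangle|\ge1/\sqrt\pi$.*
2. *For each $\theta$, the pair $g^\theta=g\cos\theta+h\sin\theta$, $h^\theta=-g\sin\theta+h\cos\theta$ has the law of $(g,h)$.*
3. *For each $t$, the variable $h_t-\delta g_t$ is independent of $(g_1,\dots,g_{t-1})$.*

*Proof.* Identify the rounds with the first $T$ leaves of a complete binary tree of depth $L$. Give each node $v$ two centered Gaussians $\xi_v,\eta_v$, of variance $1/2$ at the root and $\delta$ elsewhere. For the left child $u$ and right child $v$ of a node at depth $d$, set
$$\mathrm{Cov}(\eta_v,\xi_u)=-\mathrm{Cov}(\eta_u,\xi_v)=\delta\,(\tfrac12+d\delta).$$
All other covariances are zero. The correlated variables form disjoint pairs, with correlations at most 1 in absolute value, so this law exists.

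Let $g_t$ and $h_t$ be the sums of $\xi_v$ and of $\eta_v$ along the path from the root to $t$. Both sequences have covariance $\Sigma_{ts}=\frac12+d\delta$, where $d$ is the depth of the lowest common ancestor of $s$ and $t$. Only the two children of that ancestor contribute to the cross-covariance, so
$$\mathrm{Cov}(h_t,g_s)=\delta\,\mathrm{sgn}(t-s)\,\Sigma_{ts}.$$
Property 3 is the case $s<t$. Property 2 holds because the cross-covariance is antisymmetric. Property 1 follows from the case $s=t$, together with $\Sigma_{tt}=1$ and $\Sigma_{ts}\ge\frac12$. ∎

We now arrange the types on a circle and show each one a rotation of $g$. Each type's play then suits the next type's rewards slightly better than its own. We pay the optimizer the total of these differences.

**Theorem 2.** *For every large $T$ there are learner payoffs with $N=2$, $C=O(\log T)$ and $M=O(\log^8T)$ with the following property. Against every per-context learner, some choice of $u_O$ gives the optimizer a gain of $\Omega\big(T/(\log T\sqrt{\log\log T})\big)$.*

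*Proof.* Let $C=\lceil2\pi/\delta\rceil$, $\theta=2\pi/C\le\delta$, $\Gamma=3\sqrt{\ln L}$ and $\nu=L^{-3}$. Types are uniform and are indexed modulo $C$. Let $f(v)$ be $v/\Gamma$, clipped to $[-1,1]$ and rounded down to a multiple of $\nu$.

*The game.* The optimizer's pure actions are the distinct vectors $a(y)$, for $y\in\mathbb R^2$, where
$$a_c(y)=f(y_1\cos c\theta+y_2\sin c\theta).$$
The map $a(\cdot)$ is constant on the faces of an arrangement of $O(C/\nu)$ lines, so $M=O(L^8)$. Set $u_L(a,j,c)=a_cj$.

Call $a$ *regular* if $|a_{c+1}-a_c|\le7/C$ for all $c$. Set $u_O(a,j,c)=\frac C7(a_{c+1}-a_c)j$ for regular $a$, and $u_O(a,j,c)=-1$ otherwise. For $x\in[-1,1]^C$ put
$$F(a,x)=\tfrac17\sum_c(a_{c+1}-a_c)x_c.$$
Each $a(y)$ rises once and falls once around the circle, so $|F|\le4/7$. Hence, for pure $a$,
$$F(a,x)-2\cdot\mathbb I[a\text{ is not regular}]\ \le\ u_O(a,x)\ \le\ F(a,x).$$
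If a mixed action has mean $r$ and $x$ is a best response to it, then $7F(r,x)=\sum_c(r_{c+1}x_c-|r_c|)\le0$. Thus $\mathsf{Val}(G)\le0$.

*The play.* In round $t$ the optimizer plays $a(g_t,h_t)$. This action is regular when $g_t^2+h_t^2\le\Gamma^2$, because $\theta+\nu\le7/C$. That condition fails with probability $e^{-\Gamma^2/2}=L^{-9/2}$. Type $c$ sees $r_c^t=f(g_t^{c\theta})$, and $\mathbb E|r^t_c-g_t^{c\theta}/\Gamma|\le2\nu$.

Suppose first that on some realization the learner's external regret exceeds $T/(4\Gamma)$, with best fixed strategy $j^*$. Then use instead the payoffs $u_O(a,j,c)=a_c(j^*_c-j)/2$. They have Stackelberg value at most 0 and give the optimizer at least $T/(8\Gamma)$, so we are done.

Otherwise, let $x_c$ be the play of type $c$. The best fixed action of that type earns $|\langle r_c,\mathbf 1\rangle|$ per round. By properties 1 and 2,
$$\frac1C\sum_c\mathbb E\langle g^{c\theta},x_c\rangle\ \ge\ \frac1{\sqrt\pi}-\frac14-4\nu\Gamma\ \ge\ \frac14 .$$
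Since $x_c^t$ is a function of the past of $g^{c\theta}$, properties 2 and 3 give
$$\mathbb E\langle g^{(c+1)\theta}-g^{c\theta},x_c\rangle=(\cos\theta-1+\delta\sin\theta)\,\mathbb E\langle g^{c\theta},x_c\rangle .$$
The factor in parentheses is at least $\delta\theta/4$, because $\theta\le\delta$. The optimizer's expected reward per round is therefore at least
$$\frac17\Big(\frac{C\delta\theta}{16\Gamma}-4\nu C\Big)-2L^{-9/2}=\frac{\pi\delta}{56\,\Gamma}-O(L^{-2}).$$
Some realization does at least as well. ∎

### 3.2 A matching algorithm

Our learner best responds to a random weighted average of the optimizer's past actions. The weights do not depend on the play, so each type can evaluate the average from its own rewards.

Fix integers $H\ge2$ and $m\ge1$, a number $\zeta\in(0,1)$ and any $\alpha^0\in\Delta([M])$. The horizon is $H^m$. Partition it into *level-$i$ blocks* of $H^i$ consecutive rounds, for $0\le i\le m$. Each block $I$ of positive level has children $I_1,\dots,I_H$.

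Put $W=\sum_{k=1}^{H-1}1/k$. A *partner* of $k\in[H]$ is a random index. It equals each $l\in[k-1]$ with probability $1/((k-l)W)$, and equals $0$ otherwise.

We attach to each block $I$ a law $\mu_I$ on $\Delta([M])$. For a single round $t$, it is the point mass at $\alpha^t$. For a larger block, draw a uniform $k\in[H]$ and a partner $l$, and average independent samples from $\mu_{I_k}$ and $\mu_{I_l}$. Here $\mu_{I_0}$ means the point mass at $\alpha^0$.

> **Algorithm 1 (averaging with partners).** In round $t$:
>
> 1. For $i=1,\dots,m$ independently, let $I$ be the level-$i$ block containing $t$, with $t\in I_k$. Draw a partner $l$ of $k$, and then draw $U_i\sim\mu_{I_l}$.
> 2. Put $\tilde Z=2^{-m}\alpha^0+\sum_i2^{-(m-i+1)}U_i$. Draw $\xi$ uniformly from $[0,\zeta/M]^M$.
> 3. Type $c$ plays the law of $J_c=\arg\max_ju_L(\tilde Z+\xi,j,c)$, taking the least index in a tie.

This learner is per-context. The vector $u_L(\tilde Z+\xi,\cdot,c)$ is a linear combination of the past rewards of type $c$ and rows of its payoff table, and the coefficients have a known law.

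For the analysis, let $t$ be uniform. Put $Z_0=\alpha^t$ and $Z_i=(Z_{i-1}+U_i)/2$, so that $\|Z_m-\tilde Z\|_1\le2^{1-m}$. A *character* is a function $e(z)=\exp(\mathrm i\,\ell(z))$ with $\ell$ real and linear. The next lemma shows that the forecast error is nearly uncorrelated with every character of the forecast, whatever its frequency.

**Lemma 3.** *Let $e$ be a character, and let $a$ be linear with $|a|\le1$ on $\Delta([M])$. Then*
$$\big|\mathbb E[a(Z_0-Z_m)\,e(Z_m)]\big|\le3m/W.$$

*Proof.* We have $Z_0-Z_m=\frac12\sum_i(Z_{i-1}-U_i)$. Fix $i$, and condition on the level-$i$ block $I$ containing $t$ and on $U_{i+1},\dots,U_m$. Then $e(Z_m)$ is a constant of modulus one times $\phi(Z_{i-1})\phi(U_i)$, where $\phi(z)=e(2^{-(m-i+1)}z)$.

The index $k$ of the child containing $t$ is still uniform. Given $k$ and its partner $l$, the variables $Z_{i-1}\sim\mu_{I_k}$ and $U_i\sim\mu_{I_l}$ are independent.

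Let $A_k$ and $B_k$ be the means of $a\phi$ and of $\phi$ under $\mu_{I_k}$. The event $l\neq0$ contributes
$$\frac1{HW}\sum_{1\le l<k}\frac{A_kB_l-B_kA_l}{k-l}=\frac1{HW}\sum_{k\ne l}\frac{A_kB_l}{k-l}$$
to $\mathbb E[a(Z_{i-1}-U_i)\phi(Z_{i-1})\phi(U_i)]$. Hilbert's inequality (Schur, 1911) bounds the modulus of the last sum by $\pi\|A\|_2\|B\|_2\le\pi H$.

The event $l=0$ has probability $(H-1)/(HW)$, so it contributes at most $2/W$. Summing over $i$ gives $m(\pi+2)/(2W)\le 3m/W$. ∎

The noise $\xi$ lets us approximate each best-response indicator by a combination of characters with small total weight. This gives the upper bound.

**Theorem 4.** *In every Bayesian game, Algorithm 1, batched and with suitable parameters, limits the gain to $O_N\big(T\log^{N+1}(M\log T)/\log T\big)$. The implied constant depends only on $N$.*

## 4 Games of fixed size

### 4.1 Envy between runs of one algorithm

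One type can always imitate another by an affine map. A per-context learner with low linear swap regret must therefore compete with everything it would have played on other inputs. This requirement alone forces a logarithmic rate.

**Lemma 5.** *Let $x:[-1,1]^T\to[-1,1]^T$ be measurable, with $x(r)_t$ depending only on $r_1,\dots,r_{t-1}$. Suppose that $\langle r,z-x(r)\rangle\le\varepsilon$ for all $r,r'$ and all $z\in\{x(r'),\mathbf 1,-\mathbf 1\}$. Then $\varepsilon\ge1/(1024L^2)$.*

*Proof.* Assume $\varepsilon\le1/16$. Let $\sigma(v)=\sin(v/3)$, applied coordinatewise, and let $X=x(\sigma(g))$. Since $g^\theta$ has the law of $g$,
$$\mathbb E\langle\sigma(g^\theta),X\rangle\le\mathbb E\langle\sigma(g^\theta),x(\sigma(g^\theta))\rangle+\varepsilon=\mathbb E\langle\sigma(g),X\rangle+\varepsilon .$$
Also $\mathbb E|\partial_\theta^2\sigma(g_t^\theta)|\le\frac19+\frac13\le\frac12$. Taylor's theorem then gives
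$$\varepsilon\ \ge\ \theta\,\mathbb E\langle h\,\sigma'(g),X\rangle-\theta^2/4. \tag{1}$$

Given $g_1,\dots,g_{t-1}$, the variable $h_t-\delta g_t$ is centered and has covariance $-\delta$ with $g_t$. Conditional Gaussian integration by parts gives
$$\mathbb E\langle h\,\sigma'(g),X\rangle=\delta\,\mathbb E\langle g\,\sigma'(g)-\sigma''(g),X\rangle .$$
We use the elementary bounds
$$|v\sigma'(v)-\sigma(v)|\le\frac{|v|^3}{81},\qquad|\sigma''(v)|\le\frac{|v|}{27},\qquad\Big|\sigma(v)-\frac v3\Big|\le\frac{|v|^3}{162}.$$
For a standard normal $v$, the three right-hand sides have total expectation $\frac2{27}\sqrt{2/\pi}$. The hypothesis gives $\langle\sigma(g),X\rangle\ge|\langle\sigma(g),\mathbf 1\rangle|-\varepsilon$. Therefore
$$\mathbb E\langle g\,\sigma'(g)-\sigma''(g),X\rangle\ge\frac1{3\sqrt\pi}-\frac2{27}\sqrt{\frac2\pi}-\varepsilon\ge\frac1{16}.$$
Taking $\theta=\delta/8$ in (1) gives $\varepsilon\ge\delta^2/256$. ∎

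### 4.2 Which types must see each other

The obstruction in Lemma 5 remains even when each type sees all but one of the others. It disappears exactly when the blindness graph is acyclic.

**Theorem 6.** *Fix a blindness graph on $[C]$.*

*(a) Suppose it has a directed cycle. Then there are $C(C+1)$ games with $N=2$, $M=2^C$ and the same learner payoffs, none depending on $T$, with the following property. Every learner with this graph has worst-case linear swap regret $\Omega(T/(C^2\log^2T))$, and concedes a gain of the same order in one of the games.*

*(b) Suppose it is acyclic. Then some learner with this graph has polytope swap regret $O_{N,C}(T^{1-1/(2C)})$, and concedes a gain of $O_G(T^{1-1/(2C)})$ in each game $G$.*

*Proof of (a).* Let types be uniform, let the optimizer choose $a\in\{\pm1\}^C$, and set $u_L(a,j,c)=a_cj$. Mixed actions realize every reward profile in $[-1,1]^C$. Write $x_c$ for the play of type $c$. Let $\varepsilon$ be the supremum of $\langle r_c,z-x_c\rangle$ over all reward sequences, all $c$, and all $z\in\{x_1,\dots,x_C,\mathbf 1,-\mathbf 1\}$.

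Label the cycle $k\to1\to2\to\dots\to k$, and let type $0$ mean type $k$. Given two sequences $r,r'$, let $P_i$ be the profile that gives $r$ to types $1,\dots,i$, gives $r'$ to types $i+1,\dots,k$, and gives zero to the rest.

The profiles $P_{i-1}$ and $P_i$ differ only at type $i$, which type $i-1$ cannot see. Hence, for $1\le i\le k$,
$$\langle r,x_i(P_i)\rangle\ge\langle r,x_{i-1}(P_i)\rangle-\varepsilon=\langle r,x_{i-1}(P_{i-1})\rangle-\varepsilon.$$
Let $x(r)$ be the play of type $k$ when the whole cycle receives $r$. Chaining these inequalities gives $\langle r,x(r')-x(r)\rangle\le k\varepsilon$. By Lemma 5, some play of the game has $\langle r_c,z-x_c\rangle\ge1/(2048CL^2)$ for some $c$ and $z$.

Replacing $x_c$ by $z$ is an affine map of $\mathcal P$. Since $p_c=1/C$, this gives the bound on linear swap regret.

For the gain, choose the optimizer's payoffs as follows, with all unlisted payoffs zero.

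- If $z=x_{c'}$, set $u_O(a,j,c')=a_cj/2$ and $u_O(a,j,c)=-a_cj/2$.
- If $z=\pm\mathbf 1$, set $u_O(a,j,c)=a_c(\pm1-j)/2$.

In both cases the optimizer earns $\frac T{2C}\langle r_c,z-x_c\rangle$. Its one-round payoff is at most zero whenever type $c$ best responds, so $\mathsf{Val}(G)\le0$. ∎

### 4.3 Linear swap regret

Lemma 5 is tight up to factors of $\log\log T$. For $\pi:[N]\to[N]$, write $\pi y$ for the result of applying $\pi$ to each distribution in a sequence $y$.

**Theorem 7.** *For each $N$ there is an online algorithm $y(\cdot)$ on $N$ actions such that, for all reward sequences $r,r'\in([-1,1]^N)^T$ and all $\pi:[N]\to[N]$,*
$$\langle r,\pi y(r')-y(r)\rangle=O_N\big((\log\log T)^5/\log^2T\big).$$
*Running it in each context gives linear swap regret $O_N(T(\log\log T)^5/\log^2T)$, for every number of types.*

The algorithm charges itself a fictitious cost for moving. The cost is a quadratic form whose matrix is triangular, so it can be optimized online. The matrix is also within an angle of about $1/\log T$ of being symmetric, and the loss is the square of that angle. Repeated squaring then turns the cost into a nearly hard constraint. Every run approximately obeys the constraint and is nearly optimal subject to it, so no run envies another.

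For a single fixed game we have not determined the exponent of the gain. In the worst such games it lies between 1 and 2, by Theorems 4 and 6.

**Question 1.** Does every fixed Bayesian game admit a per-context learner that concedes at most $T/(\log T)^{2-o(1)}$?

## A Related Work

Deng et al. (2019) showed that low swap regret prevents manipulation in standard games. Mansour et al. (2022), Rubinstein and Zhao (2024) and Arunachaleswaran et al. (2025) developed the corresponding regret notions for Bayesian and polytope games. Fujii (2023) obtained optimal $\sqrt T$ bounds on linear swap regret in Bayesian games. The general algorithms in these papers pool information across types.

Collina et al. (2026) study several learners who all observe the optimizer but cannot correlate their actions. Our constraint is complementary. Correlation is irrelevant here, because payoffs add over types, but observation is restricted.

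Averaging over time scales comes from Dagan et al. (2024) and Peng and Rubinstein (2024a). The related forecasters of Peng (2025) and Fishelson et al. (2025) predict averages of past outcomes. Best responding to them is therefore per-context, and it gives a payoff-independent gain of $\tilde O(T\sqrt{\log M/\log T})$. Theorem 4 raises the exponent of $\log T$ from $1/2$ to the optimal value 1. The exponential lower bounds in this literature, including that of Daskalakis et al. (2024), need the dimension to grow. Theorem 6(a) holds in dimension two.

Several ingredients come from elsewhere.

- Paying the optimizer the learner's regret is the device of Mansour et al. (2022).
- The sum around the circle in Theorem 2 is the cyclic monotonicity expression of Rochet (1987).
- Multi-scale random sequences appear in the lower bounds of Dekel et al. (2014) and Qiao and Valiant (2019).
- The logarithm in Lemma 1 reflects the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970).
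- Theorem 7 uses the classical sector property of fractional powers (Kato, 1961). It also uses the idea of replacing payments by budgets (Jackson and Sonnenschein, 2007; Gorokh et al., 2017).

## B Omitted proofs

### B.1 Proof of Theorem 4

Take
$$\zeta=1/\ln T,\qquad\omega=\zeta^2/(MN^3),\qquad m=\lceil\log_2(2/\omega)\rceil,\qquad H=\lfloor T^{1/(2m)}\rfloor .$$
Then $m=O_N(\log(M\log T))$. If $H<2$, then $m=\Omega(\log T)$ and the bound is trivial. Otherwise $W\ge\ln H\ge\ln T/(4m)$, and by batching it suffices to treat the horizon $H^m$.

In each type, discard any action whose learner payoffs duplicate those of an action with smaller index. Such actions are never played.

The optimizer's reward per round is
$$\sum_cp_c\,\mathbb E\,u_O(Z_m,J_c,c)+\sum_cp_c\,\mathbb E\,u_O(Z_0-Z_m,J_c,c).$$
The profile $(J_c)_c$ is a best response to the mixed action $(\tilde Z+\xi)/\|\tilde Z+\xi\|_1$. This action is within $3\zeta$ of $Z_m$ in $\ell_1$. So the first sum is at most $\mathsf{Val}(G)+3\zeta$.

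Now fix $c$. For $j\neq j'$, let $\ell_{jj'}$ be the linear form $u_L(\cdot,j,c)-u_L(\cdot,j',c)$, divided by its largest coefficient in absolute value. Given $Z_m$, the variable $\ell_{jj'}(Z_m+\xi)$ lies in $[-2,2]$ and has density at most $M/\zeta$. Outside an event of probability at most $N^2\omega M/\zeta=\zeta/N$, all these variables exceed $\omega$ in absolute value. Their signs are then unchanged when $Z_m$ is replaced by $\tilde Z$.

Let $\chi$ be the 8-periodic indicator of $(0,4)$, convolved with the uniform law on $[-\omega,\omega]$. For $k\ne0$, its $k$-th Fourier coefficient is $O(\min\{1/|k|,1/(\omega k^2)\})$. Its coefficients therefore have absolute sum $O(m)$. Outside the exceptional event,
$$\mathbb I[J_c=j]=\prod_{j'\ne j}\chi\big(\ell_{jj'}(Z_m+\xi)\big).$$
For fixed $\xi$, the right side is a combination of characters of $Z_m$ with total absolute weight $O(m)^{N-1}$.

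Apply Lemma 3 with $a=u_O(\cdot,j,c)$ and sum over $j$. The exceptional event contributes at most $2\zeta$, so
$$\mathbb E\,u_O(Z_0-Z_m,J_c,c)\le2\zeta+N\cdot O(m)^{N-1}\cdot\frac{3m}W=O_N\Big(\frac{m^{N+1}}{\log T}\Big).\qquad∎$$

### B.2 Proof of Theorem 6(b)

Order the types so that each sees all earlier ones. By padding with zero rewards, assume $T=B^C$ for an integer $B$. For type $c$, divide time into *steps* of $B^{c-1}$ rounds and *epochs* of $B$ steps.

We use the deterministic algorithm of Blum and Mansour (2007), whose swap regret over $B$ steps is $O(\sqrt{BN\log N})$. For each $c$ and each $v_{<c}\in[N]^{c-1}$, run a copy of it, restarted at each epoch of type $c$. Write $q_c^t(\cdot\mid v_{<c})$ for its output, which is held fixed during a step. At the end of a step, feed it the average over that step of
$$r_c^t\prod_{b<c}q_b^t(v_b\mid v_{<b}).$$
Let $\rho^t(v)=\prod_cq_c^t(v_c\mid v_{<c})$. Type $c$ plays the $c$-th marginal of $\rho^t$. This marginal depends only on the past rewards of types $1,\dots,c$.

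Fix $\pi:[N]^C\to[N]^C$ and an epoch of type $c$. During this epoch the factors $q_b^t$ with $b>c$ are constant. In the sum
$$\sum_t\sum_v\rho^t(v)\big(r_c^t(\pi(v)_c)-r_c^t(v_c)\big)$$
over the epoch, sum out $v_{>c}$. For each $v_{<c}$, what remains is $B^{c-1}$ times the regret of the corresponding copy against a fixed randomized swap. Summing over copies and epochs bounds the polytope swap regret by $O_{N,C}(T/\sqrt B)$.

It remains to bound the gain. For a pure strategy $v$, put $f_v(\alpha)=\max_{v'}u_L(\alpha,v')-u_L(\alpha,v)$. We claim that there is a constant $K_G$ with
$$u_O(\alpha,v)\le\mathsf{Val}(G)+K_Gf_v(\alpha)\quad\text{for all }\alpha,v .$$
Finitely many best-response polytopes cover $\Delta([M])$, and both sides are affine on each. So it suffices to check their vertices. At a vertex with $f_v=0$, the inequality follows from the definition of $\mathsf{Val}(G)$. A large enough $K_G$ handles the finitely many other vertices.

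Apply the claim to the $\rho^t(v)$-weighted average of the $\alpha^t$, and sum over $v$ with weights $\sum_t\rho^t(v)$. This bounds the gain by $K_G$ times the regret bound above. ∎

### B.3 Proof of Theorem 7

Rescale the rewards to $[0,1]^N$. For a small $\eta>0$, set
$$\gamma=\frac{\sqrt\eta}2,\qquad m=\Big\lceil\log_2\frac{N+\ln(1/\eta)}\eta\Big\rceil,\qquad q=2^{m+1},\qquad\varepsilon_i=6(i+1)\eta,$$
$$s=\frac{\eta\sqrt\gamma}{20N},\qquad\Lambda=s^{-q},\qquad\mu_0=2^{-N}\eta .$$
Take $\eta$ small enough that $\varepsilon_m\le\frac12$. Let $H$ be the least integer with
$$H^\gamma\ge\max\Big\{(\eta s)^{-2},\ \frac{2^{N+1}}{\gamma\eta^2}\ln\frac{\Lambda+m}{\mu_0}\Big\}. \tag{2}$$
We work with the horizon $n=H^{m+1}$. The right side of (2) is polynomial in $1/\eta$, so $\log n=O_N(\eta^{-1/2}\log^2(1/\eta))$.

**Two triangular matrices.** Let $J$ be the $H\times H$ matrix with ones just below the diagonal and zeros elsewhere. Using the binomial series, define
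$$D=(I-J)^\gamma,\qquad K=\tfrac12H^{-\gamma}(I-J)^{-\gamma},\qquad Q_A(u)=\tfrac12\langle u,Au\rangle .$$
Both matrices are lower triangular. Their diagonal entries are $1$ and $\frac12H^{-\gamma}$ respectively.

**Lemma 8.**

*(a) For $A\in\{D,K\}$, the form $Q_A$ is nonnegative, and $\langle Au,v-u\rangle\le Q_A(v)-(1-\eta)Q_A(u)$ for all $u,v$.*

*(b) We have $Q_D\le1$ on $[-1,1]^H$, $Q_D(\mathbf 1)\le H^{-\gamma}$, and $Q_D(u)\ge\frac1{12H}\sum_{t=2}^H(u_t-u_{t-1})^2$.*

*(c) The entries of $K$ on or below the diagonal are at least $\gamma/(2H)$, and its row sums are at most 1. Hence $Q_K$ is monotone on the nonnegative orthant, where $\frac\gamma8\langle e,\mathbf 1\rangle^2\le Q_K(e)\le\max_ke_k^2$.*

*Proof.* (a) For complex $w$, the number $w^*Dw$ is the mean over $|z|=1$ of $(1-z)^\gamma|\sum_tw_tz^t|^2$. It therefore has argument at most $\gamma\pi/2$ in absolute value. Substituting $w=Dw'$ shows that the same holds for $K$.

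Now $\tan(\gamma\pi/2)\le2\gamma=\sqrt\eta$. Put $d=v-u$. Comparing the imaginary and real parts of $w^*Aw$ for $w=d+\mathrm i\sqrt\eta\,u$ gives
$$\tfrac12|\langle d,Au\rangle-\langle u,Ad\rangle|\le Q_A(d)+\eta Q_A(u).$$
Part (a) follows from the identity
$$Q_A(v)-Q_A(u)-\langle Au,d\rangle=Q_A(d)+\tfrac12\big(\langle u,Ad\rangle-\langle d,Au\rangle\big).$$

(b) On the unit circle, $\frac16|1-z|^2\le\mathrm{Re}\,(1-z)^\gamma\le2$. By Parseval's identity this gives the first and third claims. Row $t$ of $D$ sums to $\prod_{i<t}(1-\gamma/i)\le t^{-\gamma}$, which gives the second.

(c) For $1\le l<H$, the $l$-th coefficient of $(1-z)^{-\gamma}$ is
$$\frac\gamma l\prod_{i<l}(1+\gamma/i)\ge\gamma l^{\gamma-1}\ge\gamma H^{\gamma-1}.$$
The first $H$ coefficients sum to $\prod_{i<H}(1+\gamma/i)\le2H^\gamma$. ∎

**Costs.** Put $\Phi_0=Q_D$. For $w\in\mathbb R^{H^{i+1}}$, cut into $H$ consecutive pieces $w_1,\dots,w_H$ of equal length, put
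$$\Phi_i(w)=Q_K\big(\Phi_{i-1}(w_1),\dots,\Phi_{i-1}(w_H)\big).$$
Each $\Phi_i$ is nonnegative, convex, even, and homogeneous of degree $2^{i+1}$. So $\|w\|=\Phi_m(w)^{1/q}$ is a seminorm. By Lemma 8 and (2),
$$\|\mathbf 1\|\le H^{-\gamma/2}\le\eta s. \tag{3}$$

For a sequence $z$ of $H^{i+1}$ distributions on $[N]$ and a set $S\subseteq[N]$, let $z_S^t=\sum_{j\in S}(z_j^t-1/N)$. The *cost vector* of $z$ is $\kappa_i(z)=(\Phi_i(z_S))_S$. Its entries lie in $[0,1]$, and they vanish on the uniform sequence. Let $d(x,z)$ be the time average of $\|x^t-z^t\|_1$.

The next lemma allows $x^t$ to depend on the current reward $r^t$. We remove this dependence afterwards.

**Lemma 9.** *Let $0\le i\le m$, and let $\lambda=(\lambda_S)_S$ have entries in $[0,\Lambda+m-i]$. There is a procedure for $H^{i+1}$ rounds that chooses $x^t$ from $r^1,\dots,r^t$, and finally outputs a bill $b\in[0,1]^{2^N}$, such that:*

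*(A) $\langle r,z-x\rangle\le\lambda\cdot(\kappa_i(z)-b)+\varepsilon_i$ for every sequence $z$ of distributions;*

*(B) some sequence $z$ of distributions has $\kappa_i(z)\le b$ and $d(x,z)\le\varepsilon_i$.*

*Proof.* Note that (A), with $z$ uniform, implies $\lambda\cdot b\le2$.

For $i=0$, let $x^t$ maximize
$$r^t\cdot y-\sum_S\lambda_S\Big(\tfrac12y_S^2+y_S\sum_{t'<t}D_{tt'}x_S^{t'}\Big)$$
over $y\in\Delta([N])$, and let $b=\kappa_0(x)$. First-order optimality and Lemma 8(a) give
$$\langle r,z-x\rangle\le\sum_S\lambda_S\langle Dx_S,z_S-x_S\rangle\le\lambda\cdot\kappa_0(z)-(1-\eta)\lambda\cdot b .$$
Taking $z$ uniform shows that $\lambda\cdot b\le2$, and (A) follows. For (B), take $z=x$.

For $i\ge1$, process the pieces $k=1,\dots,H$ in order. On piece $k$, run the level-$(i-1)$ procedure with the prices
$$\mu_{k,S}=\mu_0+\lambda_S\sum_{l<k}K_{kl}\,e_{l,S}\ \le\ \lambda_S+1,$$
and let $b_k$ be its bill. Let $e_{k,S}$ be the largest number at most $b_{k,S}$ that satisfies $\lambda_SK_{kk}e_{k,S}\le\eta\mu_{k,S}$. Call the piece *capped* if $e_k\ne b_k$. The final bill is $b_S=Q_K(e_{\cdot,S})$.

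To prove (A), put $\mu^*_{k,S}=\lambda_S(Ke_{\cdot,S})_k$. Then
$$\mu_{k,S}-\mu_0\le\mu^*_{k,S}\le(1+\eta)\mu_{k,S}.$$
We also have $e_k\le b_k$ and $\mu_k\cdot b_k\le2$. So the induction hypothesis gives, on piece $k$,
$$\langle r_k,z_k-x_k\rangle\le\mu_k^*\cdot(\kappa_{i-1}(z_k)-e_k)+\varepsilon_{i-1}+3\eta .$$
Average over $k$, and apply Lemma 8(a) for each $S$:
$$\langle r,z-x\rangle\le\lambda\cdot\kappa_i(z)-(1-\eta)\lambda\cdot b+\varepsilon_{i-1}+3\eta .$$
Taking $z$ uniform again shows that $\lambda\cdot b\le2$, and (A) follows.

To prove (B), we count the capped pieces. Fix $S$ and put
$$P_k=\mu_0+\frac{\gamma\lambda_S}{2H}\sum_{l<k}e_{l,S}.$$
Then $P_k\le\mu_{k,S}$ by Lemma 8(c). If $e_{k,S}<b_{k,S}$, then $\lambda_Se_{k,S}=2\eta H^\gamma\mu_{k,S}$, and so $P_{k+1}\ge(1+\gamma\eta H^{\gamma-1})P_k$.

The sequence $P_k$ is nondecreasing and stays in $[\mu_0,\Lambda+m]$. Summing over $S$, the fraction of capped pieces is at most
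$$\frac{2^{N+1}}{\gamma\eta H^\gamma}\ln\frac{\Lambda+m}{\mu_0}\le\eta .$$

Let $z$ be uniform on the capped pieces. On the other pieces, let it be the sequence given by (B) at level $i-1$. Then $\kappa_{i-1}(z_k)\le e_k$ for every $k$, so $\kappa_i(z)\le b$ by monotonicity. Also $d(x,z)\le\varepsilon_{i-1}+2\eta$. ∎

**The algorithm.** Run the level-$m$ procedure with every price equal to $\Lambda$. Play $y^t=x^{t-1}$, with $y^1$ uniform. Let $z$ be given by (B). Since $\Lambda b_S\le2$ and $q\ge1/\eta$,
$$\|z_S\|\le2^{1/q}s\le(1+\eta)s\quad\text{for all }S. \tag{4}$$

We first show that the delay costs little. By Lemma 8(c), $\frac\gamma8\Phi_i$ is at least the square of the average of $\frac\gamma8\Phi_{i-1}$ over the pieces. By Jensen's inequality, the average of $Q_D$ over the length-$H$ blocks of any $w$ is therefore at most $8\|w\|^2/\gamma$.

By Lemma 8(b) and Cauchy–Schwarz, increments within these blocks contribute at most $10\|w\|/\sqrt\gamma$ to the time average of $|w_t-w_{t-1}|$. Apply this to $z_{\{j\}}$ for each $j$, using (4). Delaying $z$ by one round thus moves it by at most $\eta+2/H\le2\eta$. Hence
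$$d(y,z)\le\varepsilon_m+2\eta,\qquad d(y,x)\le2\varepsilon_m+2\eta. \tag{5}$$

Now let $y',z'$ come from a run on another sequence $r'$, and fix $\pi$. We have
$$(\pi z')_S=z'_{\pi^{-1}(S)}+\frac{|\pi^{-1}(S)|-|S|}N\,\mathbf 1 .$$
By (3) and (4), this has seminorm at most $(1+2\eta)s$. Let $\hat z$ mix $\pi z'$ with the uniform sequence, giving the latter weight $3\eta$. Then $\|\hat z_S\|\le(1-\eta)s$ for all $S$, and so
$$\lambda\cdot\kappa_m(\hat z)\le2^Ne^{-\eta q}\le\eta .$$
By (A), $\langle r,\pi z'-x\rangle\le\varepsilon_m+4\eta$. The map $\pi$ does not increase $d$, so (5) yields
$$\langle r,\pi y'-y\rangle\le4\varepsilon_m+8\eta=O_N(\eta\log(1/\eta)).$$
Take $\eta=A(\log\log T)^4/\log^2T$, with $A=A(N)$ large enough that $n\le\sqrt T$. Batching gives the first claim of the theorem.

**From envy to linear swap regret.** Every affine map $\phi:\mathcal P\to\Delta([N])$ is a convex combination of maps $\beta\mapsto\pi\beta(c')$. This is due to Fujii (2023); we include the short argument.

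Each coordinate $\phi_j$ is nonnegative on $\mathcal P$. After shifting constants between types, we can therefore write
$$\phi_j(\beta)=\sum_{c',k}w_{j,c',k}\,\beta(c')_k\quad\text{with } w\ge0.$$
Since $\sum_j\phi_j=1$ on $\mathcal P$, the sum $\sum_jw_{j,c',k}$ does not depend on $k$, and these sums add up to 1 over $c'$. Thus $\phi$ is a mixture over $c'$ of stochastic matrices applied to $\beta(c')$. Each stochastic matrix is in turn a mixture of maps $\pi$.

The linear swap regret of the per-context learner is therefore at most
$$T\sum_cp_c\max_{c',\pi}\big\langle r_c,\pi y(r_{c'})-y(r_c)\big\rangle,$$
and the second claim follows from the first. ∎
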